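# A Short Convergence Proof for a Three-Step Method for Solving Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bate et al. gave a convergence ball and an error bound of order $p+3$ for a method of Cordero et al. that appends one step to a method of order $p$. We replace their seventeen-term decomposition of the error by the study of one linear operator. The proof gives the same radius and the same error constant, works in any Banach space, and uses two derivatives instead of three. It requires three assumptions that the original proof uses but the original statement omits: $p\ge3$, the evaluation points lie in the domain, and the normalized second derivative at the solution obeys an associativity identity. None of them can be dropped. The identity is needed only for the error bound, and a quadratic system in two unknowns shows that this bound is false without it.

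**Keywords:** Fréchet derivative; order of convergence; convergence ball; approximate inverse; Banach space

**MSC:** 65J15; 65H10

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subseteq X$ be open and convex, and let $\Psi:\Omega\to Y$. A simple solution $\xi$ of

$$\Psi(x)=0\tag{1}$$

is usually computed by Newton's method or one of its multi-step refinements. Cordero et al. [1] proposed the refinement

$$\begin{aligned}
y_n&=x_n-\Psi'(x_n)^{-1}\Psi(x_n),\\
z_n&=\vartheta(x_n,y_n),\\
x_{n+1}&=z_n-\Big[\tfrac72I+\Psi'(x_n)^{-1}\Psi'(y_n)\Big(-4I+\tfrac32\Psi'(x_n)^{-1}\Psi'(y_n)\Big)\Big]\Psi'(x_n)^{-1}\Psi(z_n),
\end{aligned}\tag{2}$$

whose last step is designed to raise the order $p$ of the map $\vartheta$ to $p+3$. Their analysis uses Taylor expansions in Euclidean space and gives no convergence ball. Bate et al. [2, Theorem 1] took $X$ to be a commutative Banach algebra and gave an explicit radius $r$ and error constant $\zeta(r)$ under conditions on three derivatives. Their proof, the only earlier one of this quantitative statement known to us, splits $x_{n+1}-\xi$ into seventeen terms and bounds each separately.

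Among related results, Sharma and Kumar [3] obtained a convergence ball for a scheme of order $p+2$ with $p\ge3$, and George et al. [4] analysed a passage from order $p$ to $5p$ in Banach spaces. Zhanlav et al. [5] gave necessary and sufficient order conditions for scalar multi-point methods. Grau-Sánchez et al. [6] showed that mixed second derivatives can lower the order of methods built on divided differences.

We start from a classical device for Newton-like methods (see, e.g., [7]): the error consists of the residual of an approximate inverse, applied to the previous error, and a quadratic remainder. Our contribution is the treatment of this residual through the identity (13) below. It has the following consequences.

(i) Under the assumptions used in the proof in [2], listed in Section 2, we obtain Theorem 1 of [2] with the same $r$ and $\zeta(r)$.

(ii) The two conditions on $\Psi'''$ and the product on $X$ are not needed.

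(iii) The proof in [2] uses an algebraic rule, $(C_7)$ below, which does not follow from its stated hypotheses. Without this rule the error bound of order $p+3$ is false, so the theorem cannot be proved exactly as printed. We show that $(C_7)$ is necessary for the bound to hold for every $\vartheta$ of order $p\ge3$.

(iv) Convergence on the ball of radius $r$ does not require $(C_7)$.

Section 2 collects the assumptions, Section 3 contains the proofs, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminary Concepts

We write $\mathcal O(\xi,d)$ and $\mathcal O[\xi,d]$ for the open and closed balls with centre $\xi$ and radius $d$. Apart from the fundamental theorem of calculus, we use only the following standard consequence of the Neumann series.

**Lemma 1.** *If $D$ is a bounded linear operator on $X$ and $\|D\|\le u<1$, then $I+D$ is invertible and $\|(I+D)^{-1}\|\le1/(1-u)$.*

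Throughout, $\Psi$ is twice continuously Fréchet differentiable and $\xi\in\Omega$ solves (1). With the labels of [2], we assume that for some $L,M,P>0$ and all $x\in\Omega$:

- $(C_1)$ $\Psi'(\xi)$ has a bounded inverse;
- $(C_2)$ $\|\Psi'(\xi)^{-1}(\Psi'(x)-\Psi'(\xi))\|\le L\|x-\xi\|$;
- $(C_3)$ $\|\Psi'(\xi)^{-1}(\Psi''(x)-\Psi''(\xi))\|\le M\|x-\xi\|$;
- $(C_5)$ $\|\Psi'(\xi)^{-1}\Psi''(x)\|\le P$.

Conditions $(C_4)$ and $(C_6)$ of [2] are the analogues of $(C_3)$ and $(C_5)$ for $\Psi'''$, with constants $K$ and $Q$. We do not assume them, and $K,Q$ below are arbitrary non-negative numbers.

The proof in [2] also relies on the following assumptions.

- $(A_1)$ $p\ge3$, $\tau>0$, and $\|z_n-\xi\|\le\tau\|x_n-\xi\|^p$ whenever $x_n\in\mathcal O(\xi,r)$, with $r$ as in Section 3.
- $(A_2)$ The points $x_n,y_n,z_n$ produced by (2) belong to $\Omega$.
- $(C_7)$ The bilinear map $B=\Psi'(\xi)^{-1}\Psi''(\xi)$ satisfies $B(v,B(v,w))=B(B(v,v),w)$ for all $v,w\in X$.

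**Remark 1.** The inequality in $(A_1)$ is Equation (17) of [2]. The restriction $p\ge3$ is implicit there, because $\zeta(s)$ contains $s^{p-3}$ and is taken to be non-decreasing on $[0,1/L)$.

Assumption $(A_2)$ is used whenever $\Psi$ or a derivative is evaluated. It cannot follow from the other conditions, which keep their constants when $\Omega$ is shrunk around $\xi$. It is automatic if $\Omega=X$; see also Remark 2.

The rule in $(C_7)$ is applied in [2] just after the definition of $\mathcal I_{14}$, to the map $\Psi'(x_0)^{-1}\Psi''(\xi)$ with $x_0$ arbitrary. We need only its limiting case $x_0=\xi$. In [2] the rule is attributed to the commutativity of $X$. It does hold if $B(v,w)=cvw$ for some $c$ in a commutative algebra $X$, and hence for all scalar equations. In general, however, $B$ is unrelated to the product of $X$.

Put

$$F(v)=\Psi'(\xi)^{-1}\Psi(\xi+v),\qquad B_v=B(v,\cdot),\qquad \Delta_v=\tfrac12\big(B_{B(v,v)}-B_v^2\big),\qquad \ell=\min\{L,P\}.$$

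Thus $F(0)=0$, $F'(0)=I$, $F''(0)=B$, and $(C_7)$ says that $\Delta_v=0$ for all $v$. For $\xi+v\in\Omega$, conditions $(C_2)$, $(C_3)$, $(C_5)$ and integration along $[0,v]$ give

$$\|F'(v)-I\|\le\ell\|v\|,\qquad\|F(v)-v\|\le\tfrac\ell2\|v\|^2,\qquad\|F'(v)-I-B_v\|\le\tfrac M2\|v\|^2.\tag{3}$$

Integrating the derivative of $t\mapsto tF'(tv)v-F(tv)$ gives

$$F'(v)v-F(v)=\int_0^1t\,F''(tv)(v,v)\,dt.\tag{4}$$

Finally, $B_v=\lim_{t\to0}(F'(tv)-I)/t$, so for every $v\in X$,

$$\|B_v\|\le\ell\|v\|,\qquad\|\Delta_v\|\le\ell^2\|v\|^2.\tag{5}$$

## 3. Main Results

We first recall the function $\zeta$ of [2]. For $0<s<1/L$, write

$$u=Ls,\qquad q=Ps,\qquad\mu=Ms^2,\qquad\lambda=\tau s^{p-1},\qquad h=\frac1{1-u},$$

so that $h=1+uh\ge1$. With its terms regrouped, that function is $\zeta(s)=Z(s)/s^{p+2}$, where

$$\begin{aligned}
Z(s)={}&\tfrac{\lambda^2}2\Big[qh+\tfrac12(2+u)q^2h^3+\tfrac38(2+u)^2uq^2h^5\Big]+\tfrac38\lambda uq^2\Big[(8+u)h^4+(2+u)^2h^5\Big]\\
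&+\tfrac9{32}\lambda\mu q(4-u^2)(2+u)(2+u\lambda)h^6+Z_0(s).
\end{aligned}\tag{6}$$

The remaining part $Z_0\ge0$, which our estimates will discard, is

$$\begin{aligned}
Z_0(s)={}&\lambda\mu q\Big[\tfrac13h^2+\tfrac18(2+u)(2+\lambda)h^3\Big]\\
&+\lambda Ks^3\Big[\tfrac1{64}(4+\lambda)h+(2+u\lambda)\Big(\tfrac3{32}(4-u^2)h^4+\tfrac1{96}(2+u)^2(5-2u)h^5\Big)\Big]\\
&+\lambda Qs^2\Big[\tfrac14\lambda h+\tfrac38u(4-u)h^3+\tfrac1{16}u(2+u)^2(2+\lambda)h^4+\tfrac38u(2+u)(2+u\lambda)h^4\Big].
\end{aligned}$$

Since $p\ge3$ and

$$(2-u)h=1+h,\qquad(4-u)h=1+3h,\qquad(5-2u)h=2+3h,$$

every term of $\zeta$ is a product of non-negative, non-decreasing functions of $s$. Hence $\zeta$ is non-decreasing, and $Z$ increases strictly and continuously from $0$ to $\infty$. The radius of [2] is the unique $r\in(0,1/L)$ with $Z(r)=1$.

**Theorem 1.** *Assume $(C_1)$–$(C_3)$, $(C_5)$, $(A_1)$ and $(A_2)$, and let $x_0\in\mathcal O(\xi,r)$. Then every $\Psi'(x_n)$ is invertible, so that (2) is well defined, and every $x_n$ lies in $\mathcal O(\xi,r)$. Moreover:*

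*(i) If $(C_7)$ holds, then*

$$\|x_{n+1}-\xi\|\le\zeta(r)\,\|x_n-\xi\|^{p+3},\qquad n=0,1,2,\dots\tag{7}$$

*(ii) With or without $(C_7)$, $\lim_{n\to\infty}x_n=\xi$.*

**Proof.** Passing from $\Psi$ to $F$ only translates the first and third steps of (2), and $\vartheta$ enters only through $(A_1)$. We may therefore take $\xi=0$ and $\Psi=F$.

Write $x,y,z,x^+$ for $x_n,y_n,z_n,x_{n+1}$, and suppose that $s=\|x\|<r$. If $s=0$, then $y=z=x^+=0$, so let $s>0$. Put $m=\ell s=\min\{u,q\}$, and note that $\|z\|\le\lambda s$.

*Step 1: the error identity.* Let $A=F'(x)=I+D$. By (3) and Lemma 1, $\|D\|\le m$ and $A$ is invertible with $\|A^{-1}\|\le h$. Since $Ay=F'(x)x-F(x)=Dx-(F(x)-x)$, relations (4) and (3) give, respectively,

$$\|y\|\le\tfrac12qhs\qquad\text{and}\qquad\|y\|\le\tfrac32hs.\tag{8}$$

Put $E=F'(y)-I$, $T=I-A^{-1}F'(y)$ and $S=D-T$. Then $AT=D-E$, which means that $S=E+DT$. Consequently,

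$$\|E\|\le\tfrac12mqh,\qquad\|T\|\le h(q+uqh)=qh^2,\qquad\|S\|\le\tfrac32mqh^2.\tag{9}$$

The square bracket in (2) equals $I+T+\frac32T^2$. Define the residual

$$R=I-\big(I+T+\tfrac32T^2\big)A^{-1}=\big(S-\tfrac32T^2\big)A^{-1}.$$

The last step of (2) reads $x^+=z-(I-R)F(z)$, that is,

$$x^+=Rz-(I-R)\big(F(z)-z\big).\tag{10}$$

By (3) and (9),

$$\|x^+\|/s\le\lambda\|R\|+\tfrac{\lambda^2}2\,m\,(1+\|R\|),\tag{11}$$

$$\|R\|\le\tfrac32mqh^3+\tfrac32q^2h^5.\tag{12}$$

*Step 2: the residual equals $\Delta_x$ up to third order.* From $S=E+DT=D-T$ we get

$$RA=E+DT-\tfrac32T^2=E-\tfrac12D^2+\tfrac12DS+\tfrac32ST.$$

Subtracting $\Delta_x$ gives

$$RA-\Delta_x=(E-B_y)+B_{y-\frac12B(x,x)}-\tfrac12\big(D^2-B_x^2\big)+\big(\tfrac12DS+\tfrac32ST\big).\tag{13}$$

For the two middle terms, (4) and $y=Ay-Dy$ give the first of the identities

$$y-\tfrac12B(x,x)=\int_0^1t\,\big(F''(tx)-B\big)(x,x)\,dt-Dy,\qquad D^2-B_x^2=D(D-B_x)+(D-B_x)B_x.$$

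By $(C_3)$, (3), (5), (8) and (9), the four terms of (13) therefore have norms at most

$$\tfrac38\mu qh^2,\qquad\tfrac13\mu q+\tfrac12uq^2h,\qquad\tfrac12\mu q,\qquad3uq^2h^4.$$

The first of these comes from $\frac M2\|y\|^2$ and the product of the two bounds in (8). Adding them, we obtain

$$\|RA-\Delta_x\|\le2\mu qh^2+uq^2\big(3h^4+\tfrac12h\big).\tag{14}$$

*Step 3: comparison with $\zeta$.* We have $(8+u)h^4+(2+u)^2h^5=9h^5+3h^4\ge8h^5+4h^4$. Since $0<u<1$, (6) shows that $Z(s)\ge\lambda c_1+\frac{\lambda^2}2c_2$, where

$$c_1=2\mu qh^3+uq^2\big(3h^5+\tfrac32h^4\big),\qquad c_2=qh+\big(1+\tfrac u2\big)q^2h^3+\tfrac32uq^2h^5.$$

Put $\kappa=qh^3$. By (14) and (12), respectively,

$$\begin{aligned}
\|R\|&\le h\|\Delta_x\|+c_1-uq^2h^4\le c_1+h\big(\|\Delta_x\|-m^2\kappa\big),\\
m(1+\|R\|)&\le q+\tfrac32uq^2h^3+\tfrac32uq^2h^5=c_2-uqh-q^2h^2\le c_2-2m^2h.
\end{aligned}$$

Substitution in (11) yields

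$$\|x^+\|/s\le Z(s)+\lambda h\big(\|\Delta_x\|-m^2(\kappa+\lambda)\big).\tag{15}$$

Under $(C_7)$ we have $\Delta_x=0$, so $\|x^+\|\le\zeta(s)s^{p+3}\le\zeta(r)s^{p+3}$. This is (7) for the step considered.

*Step 4: induction.* Here $(C_7)$ is not assumed. If $\kappa+\lambda\ge1$, then (5) and (15) give $\|x^+\|\le Z(s)s$. If $\kappa+\lambda<1$, then $m\le\kappa$ and, by (12), $\|R\|\le3\kappa^2\le3$. In that case (11) gives

$$\|x^+\|/s\le3\kappa^2\lambda+2\kappa\lambda^2\le3\kappa\lambda\le\tfrac34.$$

In both cases $\|x^+\|\le\max\{Z(s),\frac34\}\,s$. For $x_0\ne0$, let $\theta=\max\{Z(\|x_0\|),\frac34\}<1$. Since $Z$ is increasing, induction gives $\|x_n\|\le\theta^n\|x_0\|<r$ for all $n$. Thus Steps 1–3 apply to every iterate, and $x_n\to0$. □

**Remark 2.** Let $s_0=\|x_0-\xi\|$. The same induction, with (8) and $(A_1)$, shows that $(A_2)$ holds as soon as $\Omega$ contains $\mathcal O[\xi,\rho]$, where

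$$\rho=\max\Big\{s_0,\ \tau s_0^p,\ \frac{Ps_0^2}{2(1-Ls_0)}\Big\}.$$

In particular, it holds for all $x_0$ close enough to $\xi$.

**Remark 3.** Without $(C_7)$, estimates (5) and (15) still give order $p+2$:

$$\|x_{n+1}-\xi\|\le\zeta(r)\|x_n-\xi\|^{p+3}+\frac{\tau\ell^2}{1-Lr}\|x_n-\xi\|^{p+2}.$$

The next result shows that $(C_7)$ excludes only operators for which (7) fails for some admissible $\vartheta$.

**Proposition 1.** *Assume $(C_1)$–$(C_3)$ and $(C_5)$, and suppose that $(C_7)$ fails. For every $p\ge3$ and $\tau>0$, there is a map $\vartheta$ satisfying $(A_1)$ such that $\|x_1-\xi\|/\|x_0-\xi\|^{p+3}$ is unbounded as $x_0\to\xi$.*

**Proof.** Take $\xi=0$ and $\Psi=F$ as before. Choose unit vectors $v,w$ with $\Delta_vw\ne0$, and let $\vartheta(x,y)=\tau\|x\|^pw$. For $x_0=sv$ with $s>0$ small, (14) and $A^{-1}=I+O(s)$ give $R=s^2\Delta_v+O(s^3)$. By (10),

$$x_1=\tau s^{p+2}\Delta_vw+O(s^{p+3})+O(s^{2p}).$$

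Since $2p\ge p+3$, it follows that $\|x_1\|/s^{p+3}\to\infty$. □

## 4. Examples

Example 1 shows that (7) can fail under the hypotheses printed in [2], even for a standard choice of $\vartheta$. Example 2 concerns the restriction $p\ge3$. Example 3 is covered by Theorem 1 but not by [2].

**Example 1.** Let $\Omega=X=Y=\mathbb R^2$, which is a commutative Banach algebra under the maximum norm and the componentwise product. Let

$$\Psi(a,b)=(a,\ b+ab),\qquad\xi=(0,0).$$

All six conditions of [2] hold with $L=P=2$ and any $M,K,Q>0$. Take the step of Weerakoon and Fernando [8], which is choice (18) in [2]:

$$z_n=x_n-2\big[\Psi'(x_n)+\Psi'(y_n)\big]^{-1}\Psi(x_n).$$

For $x_0=(a,b)$ with $\|x_0\|<\frac12$, put $t=a/(1+a)$. Direct calculation gives

$$y_0=(0,\ tb),\qquad z_0=\Big(0,\ \frac{a^2b}{(1+a)(2+a)}\Big).$$

Thus $(A_1)$ holds with $p=3$ and $\tau=\frac43$, and $(A_2)$ is trivial. On the axis $\{0\}\times\mathbb R$, both $\Psi$ and $\Psi'(y_0)$ act as the identity, while $\Psi'(x_0)^{-1}$ acts as multiplication by $1-t$. Hence

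$$x_1=\Big[1-\big(1+t+\tfrac32t^2\big)(1-t)\Big]z_0=\tfrac12t^2(3t-1)\,z_0.$$

For $x_0=(s,s)$ with $0<s<\frac12$, we obtain

$$\|x_1\|=\frac{s^5(1-2s)}{2(1+s)^4(2+s)}\sim\frac{s^5}4\qquad(s\to0).$$

So no bound of the form $\|x_1\|\le C\|x_0\|^6$ holds near $\xi$.

**Example 2.** Let $\Psi(x)=x+x^2$ on $\mathbb R$, $\xi=0$, and $\vartheta(x,y)=|x|^p$ with $1<p<3$. Condition $(C_7)$ holds. Estimate (14), which does not involve $\vartheta$, gives $R=O(|x_0|^3)$. By (10), $x_1=-|x_0|^{2p}(1+o(1))$ as $x_0\to0$. The order is therefore $2p<p+3$.

**Example 3.** Let $\Psi(x)=x+x^2+|x|^3$ on $\Omega=(-1,1)$, with $\xi=0$. Conditions $(C_1)$–$(C_3)$, $(C_5)$ and $(C_7)$ hold with $L=5$, $M=6$ and $P=8$. Under $(A_1)$ and $(A_2)$, Theorem 1 gives (7), although $\Psi'''(\xi)$ does not exist.

## 5. Conclusions

The local behaviour of method (2) is governed by the residual $R$, and identity (13) shows that $R=\Delta_{x_n-\xi}+O(\|x_n-\xi\|^3)$. For $p\ge3$ and evaluation points in $\Omega$, this gives convergence on the ball of Bate et al. from conditions on two derivatives. Their error bound of order $p+3$, with their constant, holds for every admissible $\vartheta$ exactly when $(C_7)$ holds. Otherwise, the exponent that can be guaranteed for all such $\vartheta$ is $p+2$.
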